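# The price of few configuration changes in finding probably best systems

Claude

*Autonomous unpublished manuscript*

---

We study the selection, with probability at least $1-\alpha$, of a configuration within $\delta$ of the best of $k$, when the simulator may change configurations at most $s\ge k-1$ times. Samples are independent and normal with a common known variance $\sigma^2$. Let $\rho$ be the smallest achievable ratio of the expected number of samples to the instance-wise information bound, in the worst case over mean vectors of range at most $D$, where $\delta\le D\le\sigma$. Put $R=D^2/\delta^2$, $L=\log(1/\alpha)$, $p=\lfloor s/(k-1)\rfloor$ and $y=((p+1)(k-1)-s)/k$. If $\alpha\le1/(3k)$ and $s$ is not a multiple of $k-1$, we prove that

$$\rho\asymp 1+\frac{(LR)^{1/(p+1)}+y^2\,(R\log(y/\alpha))^{1/p}}{L},$$

with constants that depend only on $p$. If $s=p(k-1)$, $p\ge2$ and $\alpha\le1/8$, then $\rho\asymp1+(L^2R)^{1/p}/L$, with constants that also depend on $k$. For fixed $\alpha\le1/8$ and large $k$, the exponent of $R$ drops at $s/k=2-\alpha,\,3-\alpha,\dots$.

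Additional Key Words and Phrases: Ranking and selection, switching, probability of good selection, best-arm identification, lower bounds

---

## 1. INTRODUCTION

Changing the configuration of a simulated system is often expensive. The simulator has to load a new state or repeat a warm-up, and a physical testbed may have to be rebuilt. However, an algorithm that rarely changes configurations has few opportunities to move its effort away from poor candidates. Our goal is to determine how many samples must be paid for a limit on the number of changes.

The ranking and selection literature offers algorithms at both extremes. The algorithm of Rinott [1978] visits each configuration twice and does not adapt its sample sizes to the means. The algorithm of Kim and Nelson [2001] adapts to the means but may change configurations after every sample. Hong and Nelson [2005] and Osogami [2009] keep two visits per configuration and stop the second visit sequentially. Osogami's algorithm, TSSD, is competitive with fully sequential sampling in his experiments. These papers leave open what the best algorithm with two visits can achieve, and what further changes would buy.

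If only the worst-case number of samples matters, one visit per configuration is enough, up to a constant factor [Falahatgar et al. 2020; Jin et al. 2021]. The purpose of sequential sampling, however, is to finish early on easy instances. We therefore compare an algorithm with the information bound of each instance [Mannor and Tsitsiklis 2004]. Without a limit on changes, bounds of this kind are attained as $\alpha\to0$ [Garivier and Kaufmann 2016], and up to iterated logarithms for fixed $\alpha$ [Jamieson et al. 2014; Aronow et al. 2026].

Two lines of work are closest to ours. The first limits the number of *batches*. Jin et al. [2024] obtain asymptotic optimality with about three batches in expectation. Tao et al. [2019] and Tuynman and Degenne [2025] show that, at fixed confidence, adapting to a wide range of gaps takes a nearly logarithmic number of batches. Their lower bounds do not apply here, since a visit can be stopped after any sample. The streaming lower bounds of Assadi and Wang [2022] concern memory, which we do not limit. The second line limits switches but minimizes *regret*. Simchi-Levi and Xu [2023] show that the minimax regret changes in phases governed by $\lfloor(s-1)/(k-1)\rfloor$.

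The primary contribution of this paper is a pair of matching upper and lower bounds on the price of a budget of changes, for normal samples with a common known variance. To our knowledge, no such characterization was available for selection. At multiples of $k-1$ the bounds match when either $k$ or $\alpha$ is fixed. At other budgets they match uniformly in $k$, $\alpha$ and $R$, except in a transition window that is empty when $\alpha\le1/(3k)$. All constants may depend on the number of visits per configuration.

A secondary contribution is the algorithm attaining the upper bounds, a multi-stage sequential-decision (MSSD) algorithm. Its guarantee holds for every mean vector, including those with several nearly best configurations.

Section 2 states the theorem and presents MSSD. Section 3 discusses consequences. We prove the upper bounds in Appendix A and the lower bounds in Appendix B. Appendix C contains technical lemmas.

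## 2. THE MSSD ALGORITHM AND ITS PROPERTIES

The configurations are $\pi_1,\dots,\pi_k$, where $k\ge2$. Samples from $\pi_i$ are normal with unknown mean $\mu_i$ and known variance $\sigma^2$, and all samples are independent. Fix an index $b$ with the largest mean, and let $\Delta_i=\mu_b-\mu_i$ and $\Delta=\min_{i\ne b}\Delta_i$.

An algorithm may be randomized. After each sample it decides whether to stop and, if not, which configuration to sample next. A *change* occurs when two consecutive samples come from different configurations. Let $T_i$ be the number of samples taken from $\pi_i$, and let $T=\sum_iT_i$. The algorithm is *valid* if, for every $\mu\in\mathbb R^k$, it stops almost surely and selects a configuration with $\Delta_i<\delta$ with probability at least $1-\alpha$.

Throughout, $\alpha\le1/8$, $L=\log(1/\alpha)$, $0<\delta\le D\le\sigma$ and $R=D^2/\delta^2$. The condition $D\le\sigma$ keeps the rounding of sample sizes from dominating. Every valid algorithm satisfies $\mathbf E_\mu[T]\ge LH(\mu)/3$ (Lemma C.2), where

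$$H(\mu)=\sum_{i\ne b}\frac{\sigma^2}{(\delta+\Delta_i)^2}.\tag{1}$$

We define the price of a budget $s$ as

$$\rho(s)=\inf\ \sup_{\mu:\ \max_i\Delta_i\le D}\ \frac{\mathbf E_\mu[T]}{L\,H(\mu)},\tag{2}$$

where the infimum is over valid algorithms that never make more than $s$ changes.

Every $s\ge k-1$ can be written uniquely as

$$s=(p+1)(k-1)-m,\qquad p\ge1,\quad1\le m\le k-1.$$

Thus the budget pays for $p$ sweeps through the configurations and is $m$ changes short of another sweep. Let $y=m/k$.

**THEOREM 2.1.** *Fix $\eta\in(0,1/2]$. The following bounds hold with positive constants that depend only on $p$ and $\eta$.*

*(a) If $(1+\eta)(\alpha k+\min\{1,\alpha k\})\le m\le k-2$, then*

$$\rho(s)\asymp1+\frac{(LR)^{1/(p+1)}+y^2\,(R\log(y/\alpha))^{1/p}}{L}.\tag{3}$$

*(b) If $m\le(1-\eta)\alpha k-2$, then $\rho(s)\asymp1+(LR)^{1/(p+1)}/L$.*

*(c) Let $m=k-1$, so that $s=p(k-1)$. If $p=1$, then $\rho(s)\asymp R$. If $p\ge2$, then*

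$$c\left(1+\frac{(LR)^{1/p}}L\right)\le\rho(s)\le C\left(1+\frac{(L^2R)^{1/p}}L\right).$$

*Moreover, the last upper bound is tight up to a factor that depends only on $p$ and $k$.*

When $\alpha\le1/(3k)$, parts (a) and (c) with $\eta=1/2$ cover every budget $s\ge k-1$.

### 2.1 The MSSD algorithm

We average blocks of $\lceil\sigma^2/D^2\rceil$ observations, divide by $D$, and call the result a sample. At the cost of a factor of at most two, we may then assume that $D=1$, that $\delta=R^{-1/2}$, that samples have variance at most one, and that $H=\sum_{i\ne b}(\delta+\Delta_i)^{-2}$.

Let $\kappa$ be a sufficiently large constant depending only on $p$ and $\eta$. Put

$$Q=\kappa LR,\qquad\Lambda=\lambda+2\kappa(L+\log Q),$$

where the growth factor $\lambda\ge Q^{1/(p+1)}$ is specified in Section 2.2.

MSSD maintains a provisional best $\pi_\ell$, its score $\bar X'$, and an estimate $x_i$ of each mean. The estimated gaps are $\gamma_i=\bar X'-x_i$. A stage works on a group $\mathcal G$ of configurations and has a *depth* $d\le Q$. Let $d^-$ be the depth of the previous stage on that group. In the first stage on a group, we use $d^-=1$ and set all $\gamma_i=0$. Every stage uses fresh samples. A *plain stage* has four steps.

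**Step 1.** Compute

$$\hat H=\sum_{i\ne\ell}\frac1{\gamma_i^2+1/d^-},\qquad N=\big\lceil\min\{d,\,20\Lambda\hat H\}\big\rceil.\tag{4}$$

The sum includes the configurations outside $\mathcal G$.

**Step 2.** If the configuration currently being simulated, $\pi_c$, is in $\mathcal G$ and $c\ne\ell$, take $N$ samples from it. Then take $N$ samples from $\pi_\ell$. These one or two configurations become *finalists*, and the sample mean of each is both its score and its new estimate. Let $Y$ be this sample mean of $\pi_\ell$.

**Step 3.** Visit the rest of $\mathcal G$ in a uniformly random order. Let $\bar X_i^{(r)}$ be the mean of the first $r$ samples of the visit to $\pi_i$. We *drop* $\pi_i$ at the first $r\le N$ with

$$\bar X_i^{(r)}<Y-\sqrt{\Lambda/r},\tag{5}$$

and set $x_i=\bar X_i^{(r)}$. If there is no such $r$, then $\pi_i$ *survives* and enters the following race during the same visit.

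The race uses batches of $\lceil d\rceil$ fresh samples. Let $V_i(h)$ be the mean of the first $h$ batches of $\pi_i$, minus $d^{-1/2}h^{-1/4}$. A standard $M$ starts at $-\infty$. The $j$-th entrant is rejected at the first $h\le j$ with $V_i(h)\le M$. If there is no such $h$, it becomes the current winner, and $M$ is raised to $\min_{h\le j}V_i(h)$. The estimate $x_i$ of an entrant is the mean of its first batch. The last winner, if any, is a finalist with score $M$.

**Step 4.** The finalist with the largest score becomes the provisional best, and its score becomes $\bar X'$.

A dropped configuration takes part again in the next stage on its group. The nondecreasing standard is borrowed from TSSD. The race combines it with the running minimum used by Li et al. [2023] and the random arrival order used by Falahatgar et al. [2020].

We need two variants of the plain stage. In a *side stage*, the first survivor does not enter the race. It receives $N$ fresh samples and becomes a finalist, with their mean as its score and estimate.

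In a *closing stage*, test (5) is also applied to the configuration $\pi_c$ of Step 2, at $r=N$ only. If $\pi_c$ is dropped, it ceases to be a finalist. Otherwise it counts as a survivor. If there is any survivor, the scores of $\pi_\ell$ and of a surviving $\pi_c$ are replaced by means of $\lceil d\rceil$ fresh samples.

A closing stage needs at most one more change than a plain stage. If $\pi_c$ survives, we know this before leaving $\pi_\ell$, so we resample $\pi_\ell$ at once and return to $\pi_c$ at the end. Otherwise we return only to $\pi_\ell$.

### 2.2 Schedules

The first provisional best is an arbitrary member of the first group, and the last provisional best is selected. A plain stage on all $k$ configurations makes $k-1$ changes. Let $\beta=m+7p^2$.

**Schedule I** runs $v$ stages on all configurations, with $\lambda=Q^{1/v}$ and depths $\lambda,\dots,\lambda^v$. The last stage is a closing stage and the others are plain, so there are at most $v(k-1)+1$ changes. In case (a) with $\beta\ge k$, we take $v=p$. In case (b), we take $v=p+1$ and omit from the closing stage $m+1$ configurations, chosen uniformly among those other than $\pi_\ell$ and $\pi_c$.

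**Schedule II** handles case (a) with $\beta<k$. A uniformly random set $\mathcal S_0$ of $\beta$ configurations is the initial *side group*, and the others form the *main group*. Put

$$\lambda=Q^{1/(p+1)},\qquad\lambda'=\max\{\lambda,\,(\kappa R\log(y/\alpha))^{1/p}\}.$$

Since $\lambda'\le Q^{1/p}$,

$$\lambda^t\le\lambda'^{\,t}\le\lambda^{t+1}\qquad(0\le t\le p).\tag{6}$$

For $t=1,\dots,p$, run a plain stage of depth $\lambda^t$ on the main group, and then a side stage of depth $\lambda'^{\,t}$ on the side group. After each side stage, move its finalists to the main group, which gains at most two members. Finish with a closing stage of depth $Q$ on the main group. The number of changes is at most

$$(p+1)(k-\beta+2p)+p(\beta+1)\le s.$$

**Schedule III** handles case (c). It runs $p$ plain stages on all configurations, with depths $\min\{Q,\lambda^t\}$. Here $\lambda=Q$ if $p=1$, and $\lambda=(LQ)^{1/p}$ otherwise. The last stage uses $N=\lceil Q\rceil$ in place of (4). If $p\ge2$, we skip the last stage when, at the end of stage $p-1$, every $i\ne\ell$ has $\gamma_i>\sqrt{\kappa L/N}$, with the $N$ of that stage.

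The intuition is as follows. A gap $\gamma$ becomes visible after about $\gamma^{-2}$ samples, while the benchmark allows $L\gamma^{-2}$. Depths can therefore grow by a factor of about $\rho L$ per sweep, and they must reach $LR$. The side group saves one visit per member by growing faster. Because the groups alternate, the faster growth is costly only when *two* relevant configurations are both in the side group. This gives the factor $y^2$.

The spare change in the closing stage allows recovery when the earlier stages were misleading. It plays the role of the reserve stage in [Lorden 1983; Jin et al. 2024]. Schedule III has no such change, which accounts for its additional factor of $L$.

## 3. CONSEQUENCES

### 3.1 A fixed number of configurations

Fix $k\ge3$ and let $\alpha\le1/(3k)$. Up to factors depending only on $k$, Theorem 2.1 gives the following prices.

| Budget | Order of $\rho(s)$ |
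|---|---|
| $k-1\le s\le2k-3$ | $R$ |
| $s=2k-2$ | $R^{1/2}$ |
| $2k-1\le s\le3k-4$ | $1+(R/L)^{1/2}$ |
| $s=3k-3$ | $1+(R/L)^{1/3}$ |
| $3k-2\le s\le4k-5$ | $1+(R/L^2)^{1/3}$ |
| $s=4k-4$ | $1+(R/L^2)^{1/4}$ |

The order improves at two consecutive budgets and is then constant until the next multiple of $k-1$. With $p(k-1)+1$ changes, the price stays bounded if and only if $R=O(L^{p-1})$.

TSSD makes up to $2k-1$ changes. It samples its first provisional best in proportion to $\sigma^2/\delta^2$ whatever the means are, so its ratio grows linearly in $R$ for fixed $k$ and $\alpha$. The best ratio with the same budget grows as $\sqrt R$.

### 3.2 Many configurations

Fix $\alpha\le1/8$ and a real number $x\ge1$ such that $x+\alpha$ is not an integer. Applying parts (a) and (b) with a small enough $\eta$ gives, for all large $k$,

$$\rho(\lfloor xk\rfloor)\asymp R^{1/\lfloor x+\alpha\rfloor},$$

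with constants depending only on $x$ and $\alpha$. The transitions occur slightly before the integers because an algorithm can spend its error probability on leaving configurations out of the last sweep.

### 3.3 Unknown variances

The lower bounds remain true when the variances are unknown. If $\alpha\le1/k$, the upper bounds extend to unknown and unequal variances $\sigma_i^2$, with $\sigma=\max_i\sigma_i\ge D$ in (1).

To see this, spend $\lceil C(L+\log Q)\rceil$ observations of the first visit to $\pi_i$ on a sample variance $S_i^2$, and use blocks of size $\lceil2S_i^2/D^2\rceil$. These extra observations cost at most $C\Lambda H$ in total. By $\chi^2$ tail bounds, the largest block size has root mean square at most $C\sigma^2/D^2$. Also, $2S_i^2\ge\sigma_i^2$ for all $i$, except with probability $\alpha^4/Q^2$.

Outside the exceptional event, Appendix A applies conditionally on the $S_i^2$, and it leaves an error probability of $\alpha/2$ unused in cases (a) and (c). MSSD never takes more than $Ck^2Q$ blocks. By the Cauchy–Schwarz inequality, the exceptional event therefore contributes at most $C\sigma^2/D^2$ expected observations.

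## 4. CONCLUSION

We have determined the order of the trade-off between samples and configuration changes for normal samples with a common variance. The number of complete sweeps fixes the exponent of $R$, the missing fraction of the next sweep enters quadratically, and one change held in reserve can be worth a power of $\log(1/\alpha)$.

Theorem 2.1 does not resolve the window around $m=\alpha k$, the joint dependence on $k$ and $\alpha$ at multiples of $k-1$, or the dependence of the constants on $p$. We have not treated common random numbers or a benchmark that uses the individual variances. The constant $\kappa$ is not tuned, and we make no claim about the empirical performance of MSSD.

---

## A. PROOF OF THE UPPER BOUNDS IN THEOREM 2.1

We use the normalization of Section 2.1. The numbers of changes were bounded in Section 2.2. We prove validity in Section A.1, control the estimates in Section A.2, and count samples in Section A.3.

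### A.1 Validity

In this subsection $\mu\in\mathbb R^k$ is arbitrary. Consider one stage. Let $E_i$ be the event that, for every $r\le N$, the means of the first $r$ samples of $\pi_i$ and of $\pi_\ell$ in this stage are within $\sqrt{\Lambda/r}/20$ of their expectations. Given the past, for large $\kappa$,

$$\Pr(E_i^c)\le4\lceil Q\rceil e^{-\Lambda/800}\le e^{-\Lambda/1600}\le\eta\alpha/8.\tag{7}$$

On $E_i$, for each $r\le N$,

$$\mu_\ell-\mu_i>1.1\sqrt{\Lambda/r}\ \Longrightarrow\ \text{(5) holds}\ \Longrightarrow\ \mu_\ell-\mu_i>0.9\sqrt{\Lambda/r}.\tag{8}$$

In particular, a fixed best member of $\mathcal G\cup\{\pi_\ell\}$ is dropped with probability at most $\eta\alpha/8$.

The last stage of each schedule has depth $Q=\kappa L/\delta^2$. Either $\pi_\ell$ is its only finalist, or each of its at most three scores comes from the race or from $\lceil Q\rceil$ fresh samples. By Lemma C.1 and the normal tail bound, the following holds except with probability $\eta\alpha/8$, for large $\kappa$. Each such score is within $\delta/8$ of the corresponding mean, and the winner of the race is within $\delta/8$ of the best entrant. Hence, given any past, the selection is within $\delta/2$ of the best member of $\mathcal G\cup\{\pi_\ell\}$, except with probability $\eta\alpha/4$.

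*Schedule I.* The only further source of error is the omission of $\pi_b$ in case (b). Its probability is at most $(m+1)/(k-2)\le(m+2)/k\le(1-\eta)\alpha$.

*Schedule II.* The final main group contains a configuration within $\delta/4$ of $\pi_b$ unless $\pi_b\in\mathcal S_0$ and, in the last side stage, either $\pi_b$ is dropped or the race loses more than $\delta/4$. We have $\Pr(\pi_b\in\mathcal S_0)\le8p^2y$, and this stage has depth at least $\kappa\log(y/\alpha)/\delta^2$. By Lemma C.1, the additional error probability is at most

$$\eta\alpha/8+8p^2y\,C_0\,(y/\alpha)^{-c_0\kappa/16}.$$

Since $y/\alpha\ge1+\eta$, this is at most $\eta\alpha/4$ for large $\kappa$.

*Schedule III.* Suppose that we stop after stage $p-1$ with $\ell\ne b$ and that $\pi_b$ was not dropped in that stage. Since $\gamma_b>\sqrt{\kappa L/N}$, either a score or $x_b$ has an error larger than $\frac12\sqrt{\kappa L/N}$. Each of these quantities comes from the race or from at least $N$ fresh samples, and $N\le2d$. For large $\kappa$, the additional error probability, including that of dropping $\pi_b$, is again at most $\eta\alpha/4$.

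Thus MSSD is valid, and its error probability is at most $\alpha/2$ in cases (a) and (c).

### A.2 Accuracy of the estimates

From now on $\kappa$ is fixed and all $\Delta_i\le1$. For a random variable $Z$, write $Z=\mathcal O(a)$ if $\mathbf E|Z|^q\le C_qa^q$ for every $q\ge1$, where $C_q$ depends only on $q$, $p$ and $\eta$. In Schedule II, such bounds are required to hold conditionally on each value of $\mathcal S_0$. These bounds can be added and multiplied, and they imply $\Pr(|Z|>x)\le C_q(a/x)^q$.

Call an event *negligible* if its probability is at most $C_q\Lambda^{-q}$ for every $q$. By (7), $E_i^c$ is negligible. Since $Q\le\Lambda^{p+1}$, the indicator of a negligible event is $\mathcal O(Q^{-1/2})$. In particular, $Z=\mathcal O(\Delta/\sqrt\Lambda)$ implies $|Z|\le\Delta/20+\mathcal O(Q^{-1/2})$.

Call the state *$a$-accurate* if

$$\Delta_\ell=\mathcal O(a)\quad\text{and}\quad|\gamma_i-\Delta_i|\le\tfrac12\max\{\Delta_i,\Delta\}+\mathcal O(a)\ \text{ for each }i.\tag{9}$$

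For a given stage, let

$$a=(d^-)^{-1/2},\qquad\varepsilon=d^{-1/2}+a/\sqrt\Lambda,\qquad h_i=(\Delta_i^2+a^2)^{-1},\qquad H_a=\sum_{i\ne b}h_i.$$

**LEMMA A.1.** *If a stage starts from an $a$-accurate state, then*

$$\hat H^{-1/2}\le\tfrac32\Delta_i+\mathcal O(a)\quad\text{for each }i\ne b,\tag{10}$$

$$H_a/\hat H=\mathcal O(1),\qquad\mathbf E[\hat H]\le C\sum_{i\ne b}\Delta_i^{-2}.\tag{11}$$

PROOF. For $i\ne b$, let $\gamma_i'=\gamma_i$ if $i\ne\ell$, and $\gamma_i'=\gamma_b$ if $i=\ell$. Then $\hat H=\sum_{i\ne b}(\gamma_i'^2+a^2)^{-1}$ and $|\gamma_i'|\le\frac32\Delta_i+\mathcal O(a)$. This gives (10).

It also gives $\omega_i:=h_i(\gamma_i'^2+a^2)=\mathcal O(1)$. Since $\hat H=\sum h_i/\omega_i$, the Cauchy–Schwarz inequality yields $H_a/\hat H\le\sum(h_i/H_a)\omega_i$. This is $\mathcal O(1)$ by Minkowski's inequality.

For $i\ne b$, (9) gives $\Pr(\gamma_i<\Delta_i/4)\le Ca^2/\Delta_i^2$, so the $i$-th term of (4) has expectation at most $C/\Delta_i^2$. The $b$-th term is at most $a^{-2}$ and is present only when $\ell\ne b$, which has probability at most $Ca^2/\Delta^2$. ∎

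**LEMMA A.2.** *Suppose that a plain or side stage starts from an $a$-accurate state and uses (4). Then:*

1. *Each finalist's score is within $\Delta/20+\mathcal O(\varepsilon)$ of its mean.*
2. *The largest mean of a finalist is within $\mathcal O(d^{-1/2})$ of the largest mean in $\mathcal G\cup\{\pi_\ell\}$.*
3. *For each $i$, on the event that $\pi_i$ is dropped or enters the race, $|x_i-\mu_i|\le\Delta_i/18+\mathcal O(d^{-1/2})$.*

PROOF. By (10), $N^{-1/2}\le\mathcal O(\varepsilon)+\frac32\Delta/\sqrt\Lambda$. A mean of $N$ fresh samples has error $N^{-1/2}\mathcal O(1)$, which is therefore at most $\Delta/20+\mathcal O(\varepsilon)$. Lemma C.1 covers the winner of the race. This proves part 1.

Outside a negligible event, a fixed best member of $\mathcal G\cup\{\pi_\ell\}$ is a finalist or an entrant. Part 2 follows from Lemma C.1.

The estimate of an entrant has error $\mathcal O(d^{-1/2})$. If $\pi_i$ is dropped and $E_i$ holds, (8) bounds its error by $\Delta_i/18$. The event $E_i^c$ is negligible, and $\sup_r|\bar X_i^{(r)}-\mu_i|=\mathcal O(1)$. This proves part 3. ∎

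**LEMMA A.3.** *Every stage starts from a $(d^-)^{-1/2}$-accurate state. In Schedule II, if $\pi_b\notin\mathcal S_0$, then also $\Delta_\ell=\mathcal O(\lambda^{-t/2})$ at the start of the $t$-th side stage.*

PROOF. The first stage on a group starts from a $1$-accurate state because all $\Delta_i\le1$. We continue by induction.

Suppose that $u\ge\varepsilon/2$ and that $\mathcal G\cup\{\pi_\ell\}$ contains a configuration with gap $\mathcal O(u)$. By Lemma A.2, the new provisional best has gap at most $\Delta/10+\mathcal O(u)$. A gap is either zero or at least $\Delta$, so this gap is $\mathcal O(u)$. If the supposition holds only on some event, so does the conclusion. The new state is then $u$-accurate, provided that every $x_i$ is within $\max\{\Delta_i,\Delta\}/18+\mathcal O(u)$ of $\mu_i$.

In Schedules I and III we have $d/d^-\le\Lambda$, so $\varepsilon\le2d^{-1/2}$. Every stage before the last renews all the estimates, and we take $u=d^{-1/2}$.

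In Schedule II, put $a_t=\lambda^{-t/2}$ and $a_t'=\lambda'^{-t/2}$. By (6), $a_{t+1}\le a_t'\le a_t$. Hence the $t$-th main stage and the $t$-th side stage both have $\varepsilon\le2a_t$.

At the start of the $t$-th side stage, either $\pi_b$ is in the side group, or it was in the main group during the preceding stage and $\Delta_\ell=\mathcal O(a_t)$. This proves the second assertion. It also allows us to take $u=a_t$ for the side stage, since these two stages together renew every estimate. Thus main stage $t+1$ starts from an $a_t$-accurate state.

After the $t$-th side stage, the main group contains a configuration with gap $\mathcal O(a_t')$, by part 2 of Lemma A.2. The estimates of the configurations left in the side group satisfy part 3 with $d^{-1/2}=a_t'$. Main stage $t+1$ renews all the other estimates, with $\varepsilon\le2a_t'$. Taking $u=a_t'$ shows that side stage $t+1$ starts from an $a_t'$-accurate state. ∎

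### A.3 The number of samples

Since $Q\le\Lambda/\delta^2$,

$$\sum_{i\ne b}\min\{Q,\Lambda/\Delta_i^2\}\le4\Lambda H.\tag{12}$$

Together with (11) and $H\ge1/4$, this gives $\mathbf E[N]\le C\Lambda H$ whenever $N$ is defined by (4).

Fix a stage. Call $i\ne b$ *hard* if $\Delta_i^2<5\Lambda/d$, and *easy* otherwise. By (12), $d$ times the number of hard indices is at most $C\Lambda H$, and $\sum_{i\text{ easy}}\Delta_i^{-2}\le4H$. For easy $i$, define

$$F_i'=E_i^c\cup\{\Delta_\ell>\Delta_i/2\},\qquad F_i''=\{\hat H<1/(4\Delta_i^2)\},\qquad F_i=F_i'\cup F_i''.$$

By (7), (9) and (10), $\Pr(F_i)\le Ca^2/\Delta_i^2$. Outside $F_i$ we have $N\ge5\Lambda/\Delta_i^2$, and (8) shows that (5) holds for every $r$ with $5\Lambda/\Delta_i^2\le r\le N$. So $\pi_i$ does not survive, and it takes at most $\lceil5\Lambda/\Delta_i^2\rceil$ samples in Step 3.

Let $J$ be the number of easy $\pi_i\in\mathcal G$ for which $F_i$ occurs, plus one if $\pi_b\in\mathcal G$ and $\ell\ne b$. Every survivor is hard or is counted by $J$. The set of survivors does not depend on the visiting order, since (5) uses the fixed value $Y$. Given the set of entrants, their order is therefore uniform, and Lemma C.1 bounds the expected cost of the race by $Cd$ per entrant. The resampling in a closing stage occurs only if there is a survivor. Hence the expected cost of the stage is at most

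$$C\big(\mathbf E[N]+\Lambda H+d\,\mathbf E[J]\big).\tag{13}$$

In a side stage, $J$ may be replaced by $(J-1)^+$. Indeed, one survivor is kept out of the race, and testing $J$ configurations by (5) costs at most $N+2d(J-1)^+$.

*Plain and closing stages.* Here $da^2\le\Lambda$. Thus $d\Pr(F_i)\le C\Lambda/\Delta_i^2$ and $d\Pr(\ell\ne b)\le C\min\{Q,\Lambda/\Delta^2\}$, so $d\,\mathbf E[J]\le C\Lambda H$.

*Side stages.* Here $da^2=\lambda'$. Any two given configurations are both in $\mathcal S_0$ with probability at most $(\beta/k)^2\le Cy^2$.

If $\pi_b\in\mathcal S_0$, then $(J-1)^+$ is at most the number of easy $\pi_i\in\mathcal S_0$ for which $F_i$ occurs. This case contributes at most $Cy^2\lambda'H$ to $d\,\mathbf E[(J-1)^+]$.

If $\pi_b\notin\mathcal S_0$, we use

$$(J-1)^+\le\sum_i\mathbf 1\{F_i'\}+\sum_{i\ne j}\mathbf 1\{F_i''\cap F_j''\},$$

where the sums run over the easy members of $\mathcal S_0$. In the $t$-th side stage, Lemma A.3 and (6) give $d\Pr(F_i'\mid\mathcal S_0)\le Cd\lambda^{-t}/\Delta_i^2\le C\Lambda/\Delta_i^2$. For the second sum, (11) and (10) give, respectively,

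$$\Pr(F_i''\mid\mathcal S_0)\le\frac C{(\Delta_i^2H_a)^2},\qquad\Pr(F_j''\mid\mathcal S_0)\le C\min\Big\{1,\frac{a^4}{\Delta_j^4}\Big\}\le C(a^2h_j)^2.$$

The probability of the intersection is at most the geometric mean of these bounds, which is $Ca^2h_j/(\Delta_i^2H_a)$. We average over $\mathcal S_0$ and use $\sum_jh_j\le H_a$. The second sum then contributes at most $Cy^2\lambda'H$. A side stage therefore costs at most $C(\Lambda+y^2\lambda')H$.

*The last stage of Schedule III.* It remains to bound the term $N=\lceil Q\rceil$ in (13), which is paid only if the stage is run. If $p=1$, then $Q\le\Lambda$. If $p\ge2$, let $d$ and $N$ refer to stage $p-1$. By (10), $\Lambda\ge2\kappa L$ and $da^2\le\Lambda$,

$$\sqrt{\kappa L/N}\le\Delta/4+\mathcal O(\sqrt{L/d}).$$

The state after that stage is $d^{-1/2}$-accurate. The last stage is run only if $\ell\ne b$ or some $i\ne b$ has $\gamma_i\le\sqrt{\kappa L/N}$. By (9), this has probability at most $C\sum_{i\ne b}\min\{1,L/(d\Delta_i^2)\}$. Since $QL/d=\max\{L,\lambda\}\le\Lambda$, (12) bounds the contribution by $C\Lambda H$.

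There are at most $2p+1$ stages, and $\Lambda\le C(L+\lambda)$. Hence $\mathbf E[T]\le C(L+\lambda)H$ in Schedules I and III, and $\mathbf E[T]\le C(L+\lambda+y^2\lambda')H$ in Schedule II. These are the bounds of the theorem. For case (a) with $\beta\ge k$, note that $y\ge1/(8p^2)$, and so $\log(y/\alpha)\ge\max\{\log(1+\eta),\,L-\log(8p^2)\}\ge cL$. ∎

## B. PROOF OF THE LOWER BOUNDS IN THEOREM 2.1

We rescale so that $\sigma=1$ and $D\le1$. Fix a valid algorithm with budget $s$, and let $\Gamma$ be the supremum of $\mathbf E_\mu[T]/H(\mu)$ over the instances in (2). We may assume that $\Gamma<\infty$. Lemma C.2 gives $\Gamma\ge L/3$.

Let $\Pr_0$ refer to the instance with all means zero, and let $\Pr_{i,g}$ refer to the instance with $\mu_i=g$ and all other means zero. For $0<g\le D$, Markov's inequality gives

$$\Pr\nolimits_{i,g}(T\ge t)\le\frac{\Gamma k}{g^2t}.\tag{14}$$

We use a chain of increasingly hard instances, as in [Tao et al. 2019; Tuynman and Degenne 2025], and count $k-1$ changes per sweep, as in [Simchi-Levi and Xu 2023].

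### B.1 General budgets

**PROPOSITION B.1.** *Let $A=\alpha k+\min\{1,\alpha k\}$. If $(1+\eta)A\le m\le k-1$, then $\Gamma\ge c\,y^2(R\log(y/\alpha))^{1/p}$, where $c>0$ depends only on $p$ and $\eta$.*

PROOF. Put

$$\theta=\frac\eta9,\qquad z=\sqrt{\frac p\theta},\qquad w=\Big\lceil\frac{\theta m}p\Big\rceil,\qquad K=\Big\lceil\frac{5p^2z^2\Gamma}{\theta^2y^2}\Big\rceil,\qquad n_r=\lceil D^{-2}\rceil K^r.$$

Let $t_0=0$, $t_r=wn_r$ for $1\le r\le p$, and $t_{p+1}=\infty$. *Period* $r$ consists of the samples whose positions in the run lie in $(t_r,t_{r+1}]$. Let $c_{i,r}$ and $u_{i,r}$ be the number and the sum of the samples from $\pi_i$ among the first $\min\{t_r,T\}$ samples. For $0\le r\le p$, call the pair $(i,r)$

- *heavy* if $c_{i,r}>n_r$;
- *biased* if $|u_{i,r}|>z\sqrt{n_r}$;
- *neglected* if it is neither heavy nor biased, $\pi_i$ is not sampled in period $r$, and either $r=p$ or $T\ge t_{r+1}$.

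Every run has at least $m$ pairs of these kinds. If $T\le t_p$, all $k$ pairs $(i,p)$ qualify. If $T>t_p$, every pair for which $\pi_i$ is not sampled in period $r$ qualifies. A period that misses $j$ configurations contains at least $k-1-j$ changes. Fewer than $m$ missed pairs would therefore force more than $(p+1)(k-1)-m=s$ changes.

We bound the expected number of each kind under $\Pr_0$. There are no heavy or biased pairs with $r=0$. For each $r\ge1$, at most $w-1$ pairs are heavy, so the total is at most $\theta m$.

The sum over configurations of the squared partial sums, minus the number of samples taken, is a martingale. Hence $\mathbf E_0\sum_iu_{i,r}^2\le t_r$, and the expected number of biased pairs is at most $pw/z^2\le\theta m$.

Let $r<p$ and $g=1/(z\sqrt{n_r})\le D$. If $(i,r)$ is neglected, the likelihood ratio of $\Pr_{i,g}$ to $\Pr_0$ at time $t_{r+1}$ is $\exp(gu_{i,r}-g^2c_{i,r}/2)\ge e^{-3/2}>1/5$. By (14), the pair is neglected with $\Pr_0$-probability at most $5\Gamma kz^2/(wK)$. By the choice of $K$, the sum over these $pk$ pairs is at most $\theta m$.

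Finally, let $x=\delta^2n_p$. If $(i,p)$ is neglected, the likelihood ratio of $\Pr_{i,\pm\delta}$ to $\Pr_0$ for the whole run is at least $e^{-z\sqrt x-x/2}$. Not selecting $\pi_i$ is an error under $\Pr_{i,\delta}$, and selecting it is an error under $\Pr_{i,-\delta}$. Since only one configuration is selected, the expected number of neglected pairs $(i,p)$ is at most $Ae^{z\sqrt x+x/2}$.

Adding the four bounds gives

$$z\sqrt x+x/2\ \ge\ \log\frac{(1-\eta/3)\,m}A\ \ge\ c\,\big(1+\log(y/\alpha)\big).$$

The second inequality uses $m/A\ge1+\eta$, $(1-\eta/3)(1+\eta)>1$ and $y/\alpha\le2m/A$. Considering $x\le1$ and $x>1$ separately, we obtain $x\ge c\log(y/\alpha)$. Since $x\le2K^p/R$ and $K\le C\Gamma/y^2$, the proposition follows. ∎

Since $\alpha\le1/8$, the proposition always applies when $m=k-1$. In that case $y\ge1/2$, and it gives $\Gamma\ge c(LR)^{1/p}$. Any algorithm with budget $s$ also respects the budget $(p+1)(k-1)$, so $\Gamma\ge c(LR)^{1/(p+1)}$ for every $m$. Together with $\Gamma\ge L/3$ and Proposition B.1, this proves the lower bounds in (a), (b) and (c), apart from the last sentence of the theorem.

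### B.2 Budgets that are multiples of $k-1$

Let $s=p(k-1)$ with $p\ge2$. We prove that $\Gamma^p\ge cL^2R$, where constants may now depend on $k$ and $p$. We may assume that $\alpha$ is smaller than any such constant, since for bounded $L$ the claim follows from Section B.1.

Put $K=\lceil C\Gamma\rceil$ with $C$ large, so that $K\ge L$. Let $n_r=\lceil D^{-2}\rceil K^r$, $t_0=0$, and $t_r=n_r$ for $r\ge1$, and define periods as before. Put

$$g^2=\frac L{8n_{p-1}},\qquad n^*=\Big\lfloor\frac L{4\delta^2}\Big\rfloor.$$

Then $g\le D$. If $g<\delta$, then $K^{p-1}\ge LR/16$, and the claim follows from $\Gamma\ge L/3$. So we assume $g\ge\delta$, which implies $n_{p-1}\le n^*$.

We first note that

$$\Pr\nolimits_\mu(T_i\le n^*)\le2\alpha^{3/8}\quad\text{if }\pi_i\text{ is tied for best with another configuration}.\tag{15}$$

Indeed, selecting $\pi_i$ becomes an error when $\mu_i$ is lowered by $\delta$, and not selecting it becomes an error when $\mu_i$ is raised by $\delta$. Lemma C.3 bounds each of the two corresponding parts of $\{T_i\le n^*\}$ by $(\alpha e^{L/4})^{1/2}$.

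By (15), $\Pr_0(T\le t_{p-1})\le2\alpha^{3/8}$. For $r\le p-2$, consider the event that $T\ge t_{r+1}$ and $\pi_i$ is not sampled in period $r$. It involves at most $n_r$ samples from $\pi_i$. Lemma C.3 and (14), with a gap of $n_r^{-1/2}$, bound its $\Pr_0$-probability by $(e\Gamma k/K)^{1/2}$. For large $C$, with $\Pr_0$-probability at least $1/2$, every configuration is therefore sampled in each of the periods $0,\dots,p-2$.

Let $W_i$ be the part of this event on which $\pi_i$ is the last configuration to make its first appearance in period $p-2$. Choose $i$ with $\Pr_0(W_i)\ge1/(2k)$. The event $W_i$ is decided when the algorithm changes to $\pi_i$, so it involves at most $n_{p-2}$ samples from $\pi_i$. Since $n_{p-2}g^2\le1$, Lemma C.3 gives

$$\Pr\nolimits_{i,g}(W_i)\ge\frac1{4ek^2}.$$

After that change, at most $k-1$ changes remain, and no configuration has more than $n_{p-1}$ samples. Either some other configuration is never sampled again, or the remaining changes go once to each of the other configurations. On $W_i\cap\{T\le n^*\}$, one of the following events therefore occurs for some $j\ne i$.

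*Case (i): $T_j\le n_{p-1}$.* Under $\Pr_{i,g}$, the algorithm selects $\pi_i$ except with probability $\alpha$. Selecting $\pi_i$ becomes an error when $\mu_j$ is raised to $2g$. By Lemma C.3, this case has probability at most $\alpha+\alpha^{1/4}$.

*Case (ii): the $s$-th change goes to $\pi_j$, at a time when $\pi_j$ has at most $n_{p-1}$ samples and $\pi_i$ has at most $n^*$.* No change remains, so this event implies $T_i\le n^*$ under every instance. When $\mu_j$ is raised to $g$, (15) bounds its probability by $2\alpha^{3/8}$. The event involves at most $n_{p-1}$ samples from $\pi_j$. By Lemma C.3, its probability under $\Pr_{i,g}$ is at most $(2\alpha^{3/8}e^{L/8})^{1/2}=\sqrt2\,\alpha^{1/8}$.

For small $\alpha$, it follows that $\Pr_{i,g}(T>n^*)\ge1/(12k^2)$. By (14), the same probability is at most $32\Gamma kn_{p-1}\delta^2/L^2$. Since $n_{p-1}\delta^2\le2K^{p-1}/R$, we conclude that $\Gamma^p\ge cL^2R$. This completes the proof of Theorem 2.1. ∎

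## C. TECHNICAL LEMMAS AND PROOFS

**LEMMA C.1.** *Suppose that $n\ge1$ configurations, whose samples are normal with variance at most one, enter the race in a uniformly random order. There are absolute constants $C_0,c_0>0$ such that the race takes at most $C_0nd$ samples in expectation. Moreover, if $\mu^*$ is the largest mean of an entrant and $\mu_w$ is the mean of the winner, then for all $x>0$,*

$$\Pr\Big(\max\{\mu^*-\mu_w,\ |M-\mu_w|\}>x/\sqrt d\Big)\le C_0e^{-c_0x^2}.$$

PROOF. Attach an infinite sequence of batches to each entrant, independently of the order, and let $\zeta_i=\inf_hV_i(h)$. The standard never decreases, and it is at least $\zeta_i$ once $\pi_i$ has been processed.

Let $h_i^*$ be the largest $h\ge2$ with $V_i(h)\le V_i(\lfloor h/2\rfloor)$, or $1$ if there is none. This inequality requires the two sample means to differ by at least $(2^{1/4}-1)d^{-1/2}h^{-1/4}$, which has probability at most $2e^{-c\sqrt h}$. Hence $\mathbf E[h_i^*]\le C$. By repeated halving, the infimum $\zeta_i$ is attained at some $h\le h_i^*$.

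The $j$-th entrant thus uses at most $h_i^*$ batches unless its $\zeta_i$ exceeds those of all earlier entrants. In a uniform order this happens with probability at most $1/j$, and the entrant then uses at most $j$ batches. The expected total is at most $(C+1)n$ batches.

Let $U$ be the maximum over $j$ of the absolute error of the mean of the first $j$ batches of the $j$-th entrant. Let $U'$ be the supremum over $h$ of the absolute error of the mean of the first $h$ batches of a fixed best entrant. Each exceeds $x/\sqrt d$ with probability at most $\sum_{j\ge1}2e^{-jx^2/2}$. The second assertion follows from

$$\mu^*-d^{-1/2}-U'\le M\le\mu_w+U.\qquad∎$$

The next lemma is the standard argument of Mannor and Tsitsiklis [2004].

**LEMMA C.2.** *If $\alpha\le1/8$, every valid algorithm satisfies $\mathbf E_\mu[T]\ge LH(\mu)/3$ for every $\mu$.*

PROOF. Lemma 1 of Kaufmann et al. [2016] states that, for any event $E$ determined by the run,

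$$\sum_i\mathbf E_\mu[T_i]\,\frac{(\mu_i-\mu_i')^2}{2\sigma^2}\ge\mathrm{kl}\big(\Pr\nolimits_\mu(E),\Pr\nolimits_{\mu'}(E)\big),$$

where $\mathrm{kl}$ is the binary relative entropy. Suppose that $\pi_i$ is selected with probability at most $1/2$. Raising $\mu_i$ to $\mu_b+\delta$ makes every other selection an error. Since $\mathrm{kl}(1/2,\alpha)\ge\frac12\log(1/(4\alpha))\ge L/6$, we obtain $\mathbf E_\mu[T_i]\ge L\sigma^2/(3(\delta+\Delta_i)^2)$.

At most one index is exempt from this bound. If that index is not $b$, the bound for $b$ is at least as large as the missing term. ∎

**LEMMA C.3.** *Let $\sigma=1$, and let $\mu$ and $\mu'$ differ only in coordinate $i$. If an event $E$ depends on the samples from $\pi_i$ only through the first $n$, then*

$$\Pr\nolimits_\mu(E)^2\le\Pr\nolimits_{\mu'}(E)\,e^{n(\mu_i-\mu_i')^2}.$$

PROOF. The likelihood ratio of these $n$ samples has second moment $e^{n(\mu_i-\mu_i')^2}$ under $\mu'$. Apply the Cauchy–Schwarz inequality. ∎
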